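# Label-Guided Density Correction: Sharp Sparse Recovery from Clustered Features at Any Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Features that are noisy copies of hidden cluster centers can violate the Restricted Isometry Property (R.I.P.) even when the centers satisfy it. Lin, Lan and Hauptmann recover an $s$-sparse vector in this model from $O(s^2\log d)$ samples, provided the feature noise $\sigma^2$ is smaller than the separation of the centers. We remove this restriction. Our algorithm runs in polynomial time, converges geometrically, and uses the labels to find the clusters it needs. If $\sigma\ge1$ and every cluster has at least $\sigma^2$ members, it needs $O((s+\sigma^2\min\{s,\sigma^2\})\log d)$ samples. With many clusters, known efficient methods that cluster first need $\sigma^4\log d$. We also determine the minimax error as a function of the noise level and the cluster size. Where our algorithm does not attain it and the clusters are numerous, we prove a lower bound for low-degree polynomials that matches our error up to logarithmic factors.

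## 1 Introduction

Sparse recovery seeks a vector with $s$ nonzero entries from a number of samples $n$ far below the number of features $d$. The classical guarantees assume R.I.P., which fails as soon as two features are near copies.

[Lin *et al.*, 2015] study a model in which this failure is systematic. The features form $r$ unknown clusters, and each feature is its cluster center plus noise of level $\sigma$. The label is a sparse linear function of the centers, and only the centers satisfy R.I.P. Their algorithm, Density Corrected Sparse Recovery (DCSR), first clusters the features. It then runs hard thresholding on the cluster means, correcting the gradient for the noise left in those means.

Their main theorem gives geometric convergence to an error of order $s\sqrt{\log(d)/n}$. It requires the noise to be smaller than the distance between centers, which under R.I.P. forces a noise variance below 1. This excludes features that are weak individually but informative on average. Better clustering helps only in part. With many clusters, known efficient methods need about $\sigma^4\log d$ samples, and there is evidence that this cannot be avoided.

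We show that sparse recovery can succeed well below this barrier. At each iteration, our algorithm ranks the features by their correlation with the residual and looks for clusters near the top of the ranking. It may leave most clusters undiscovered, but we prove that these have little effect on the thresholding step.

To illustrate the results, suppose the clusters have size about $k$, with $1\le\sigma^2\le k<r/8$, and the label noise is no larger than the signal. The table gives the number of samples, in addition to $O(s\log d)$, for a small constant relative error. The theorem of [Lin *et al.*, 2015] does not apply in this range.

| Method | Samples |
|---|---|
| Known efficient clustering, then corrected regression | $\sigma^4\log d$ suffice |
| Our polynomial-time algorithm (Theorem 2) | $\sigma^2\min\lbrace s,\sigma^2\rbrace\log d$ suffice |
| Polynomials of polylogarithmic degree (Theorem 4) | $\sigma^2\min\lbrace s,\sigma^2\rbrace/\mathrm{polylog}(d)$ are needed |
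| Unrestricted estimators (Theorems 2 and 3) | $\sigma^2\log d$ suffice and are needed |

For bounded noise, the same algorithm has the minimax error, of order $\sqrt{s\log(er/s)/n}$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the algorithm. Section 5 proves the upper and lower bounds, and Section 6 concludes.

## 2 Related Work

With known clusters, the problem is sparse regression with errors in the variables. [Loh and Wainwright, 2012] obtain the rate $\sqrt{s\log(r)/n}$ and geometric convergence for a corrected Lasso with random design. For bounded noise, their method already allows $s^2$ to be replaced by $s$, and we do not claim that step as our contribution. The noise dependence in our rate $b_1$ below appears, for known clusters, in [Chen and Caramanis, 2013]. [Belloni *et al.*, 2017] treat fixed designs with $s\lesssim\sqrt{n/\log r}$ and prove a lower bound whose constants depend on the noise.

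With unknown clusters, the closest methods cluster first [Bühlmann *et al.*, 2013; Lin *et al.*, 2015; Bing *et al.*, 2022]. The last of these allows more general loadings but treats dense coefficients with $r<\sqrt n$. In our notation, [Bunea *et al.*, 2020] show that exact clustering has sample complexity $\sigma^2(1+\sigma^2/k)\log d$. Their two efficient algorithms need $(1+\sigma^4)\log d$ and $\sigma^2(1+\sigma^2/k)(r+\log d)$ samples. For $r\ge k$, [Even *et al.*, 2025] show that low-degree polynomials fail to cluster below $n\approx\sigma^4$, up to logarithms. Our main contribution is a recovery guarantee below that threshold, together with matching lower bounds.

We borrow several ideas. Screening by the label before a spectral step goes back to supervised principal components [Bair *et al.*, 2006]. [Azar and Nadler, 2024] prove a computational benefit of such screening in sparse two-class classification. Spectral initialization and iterative refinement are standard in clustering [McSherry, 2001; Lu and Zhou, 2016]. The outer loop is iterative hard thresholding [Blumensath and Davies, 2009] with the correction of [Lin *et al.*, 2015]. Our low-degree bound uses the inequality of [Schramm and Wein, 2022] and the conditioning method of [Even *et al.*, 2025].

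## 3 Notation and Background

We write $\|\cdot\|$ for the Euclidean or operator norm, $1_A$ for the indicator vector of $A$, and $M_{AB}$ for a submatrix. The vector $u_F$ equals $u$ on $F$ and zero elsewhere. A random vector $Y$ is $a$-subgaussian if $\mathbb E e^{\langle v,Y\rangle}\le e^{a^2\|v\|^2/2}$ for all $v$.

We observe $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, where
$$X_j=\bar X_{z(j)}+E_j\quad(j\in[d]),\qquad y=\bar Xw_*+\xi. \tag{1}$$
The centers $\bar X\in\mathbb R^{n\times r}$, the assignment $z:[d]\to[r]$ and the vector $w_*\in\mathbb R^r$ are fixed and unknown. The support $S$ of $w_*$ has at most $s\le r$ elements. Cluster $C_a=z^{-1}(a)$ has size $k_a$. We assume the following.

**(A1)** The matrix $\Sigma=\bar X^T\bar X/n$ satisfies $\|\Sigma_{FF}-I\|\le\delta$ whenever $|F|\le3s$, where $0<\delta<1/2$.

**(A2)** Every cluster has $k_a\ge k\ge2$.

**(A3)** The rows of $E$ are independent and $\sigma$-subgaussian, with diagonal covariance matrices. The entries of $\xi$ are independent, $\zeta$-subgaussian, and independent of $E$.

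The noise variances may differ from entry to entry, and $\sigma$ is arbitrary. The restrictions $k\ge2$ and $\delta<1/2$ are implicit in [Lin *et al.*, 2015]. Their correction divides by $k_a-1$. Their contraction lemma is valid for step sizes at most 1, for which their convergence factor is at least $2\delta$.

The letters $K$ and $c$ denote sufficiently large and sufficiently small positive constants that depend only on $\delta$ and may change from line to line. Fix a failure probability $p\le1/2$ and put
$$\kappa=\tfrac12-\delta,\qquad \nu=\frac{\sigma^2}{k},\qquad V=\zeta^2+\nu\|w_*\|^2,$$
$$L=\log\frac dp,\qquad \ell=s\log\frac{er}{s}+\log\frac1p,\qquad \eta=\frac{\sigma^2(1+\nu)L}{n}.$$
Here $\nu$ bounds the noise variance of a cluster mean, and $V$ is the effective label noise. Note that $\ell\le2sL$.

Given the true clusters, DCSR computes
$$\hat X_a=\frac1{k_a}\sum_{j\in C_a}X_j,\qquad \hat\nu_a=\frac{\sum_{j\in C_a}\|X_j-\hat X_a\|^2}{nk_a(k_a-1)}. \tag{2}$$
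With unit step size, it then repeatedly keeps the $s$ largest entries of
$$u(w)=w+\tfrac1n\hat X^T(y-\hat Xw)+\operatorname{diag}(\hat\nu)\,w. \tag{3}$$

## 4 Label-Guided Density Correction

Computing $u_a(w)$ requires only $C_a$ and the clusters in the support of $w$. Moreover, if $w_a=0$, then $u_a(w)$ is the average over $C_a$ of the scores
$$g_j(w)=\tfrac1n\langle X_j,\,y-\hat Xw\rangle ,$$
and these can be computed without knowing $C_a$. The noise in a score grows like $\sigma$, while the noise in the inner product of two features grows like $\sigma^2$. We therefore use the scores to decide where to look for clusters.

Let $G_{jl}=\langle X_j,X_l\rangle/n$ for $j\ne l$, and set $G_{jj}=1$. Define
$$\Phi(A)=\Big\{j\in[d]:\ \sum_{l\in A}\big(G_{jl}-\tfrac12\big)>0\Big\}.$$
The algorithm keeps a collection $\mathcal D$ of discovered clusters and uses two subroutines.

**Grow**$(A)$. Apply $\Phi$ to $A$ a total of $1+\lceil\log_2d\rceil$ times, and call the result $A$ again. Let $\theta$ be the mean off-diagonal entry of $G_{AA}$. Accept $A$ if
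$$|A|\ge k,\quad \Phi(A)=A,\quad \theta\ge\tfrac12,\quad \|G_{AA}-I-\theta(11^T-I)\|\le\tfrac14\kappa^2|A|. \tag{4}$$

**Search**$(g)$. Let $U$ be the set of features not covered by $\mathcal D$. For every level set $J=\{j\in U:|g_j|\ge|g_{j'}|\}$ with $j'\in U$, and every $m\le4s$:

1. Compute a best approximation $\tilde G$ of $G_{JJ}$ of rank at most $m$ in Frobenius norm.
2. For each $j\in J$, run Grow on $\{l\in J:\tilde G_{jl}>1/2\}$.

Whenever a subset of $U$ is accepted, add it to $\mathcal D$ and restart with the new $U$. Stop when a complete pass adds nothing.

> **Algorithm 1: Label-Guided Density Correction**
>
> **Input:** $X$, $y$, $s$, $k$, $\delta$, and the number of iterations $T$.
>
> 1. Run Grow on every singleton. Let $\mathcal D$ be the collection of accepted sets, and let $w_0=0$.
> 2. For $t=1,\dots,T$:
>    - Run Search$(g(w_{t-1}))$.
>    - Compute (2) and $u_a(w_{t-1})$ for the clusters in $\mathcal D$.
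>    - Form $w_t$ by keeping the $s$ values largest in magnitude, or all of them if $|\mathcal D|<s$.
>
> **Output:** $\mathcal D$ and $w_T$.

There are at most $d/2+T$ passes of Search in total, so the running time is polynomial. The algorithm does not need $r$, $\sigma$, $\zeta$ or $\|w_*\|$. When $\mathcal D$ consists of true clusters, we regard $w_t$ as a vector in $\mathbb R^r$ that vanishes on the undiscovered ones.

## 5 Theoretical Analysis

We use the subgaussian tail bound and three standard facts [Vershynin, 2018, Chapters 2 and 4].

- The product of an $a$-subgaussian and a $b$-subgaussian variable has subexponential norm at most $Kab$, whether or not they are independent.
- An average of $n$ independent variables with subexponential norms at most $a$ is within $Ka(\sqrt{x/n}+x/n)$ of its mean with probability at least $1-2e^{-x}$. This is Bernstein's inequality.
- The unit sphere of $\mathbb R^m$ has a $1/4$-net of size at most $9^m$. The norm of a linear or bilinear form is at most twice its maximum absolute value over such nets.

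**Lemma 1.** *Suppose $\eta\le1$. With probability at least $1-p/2$, the matrix $N=G-\mathbb EG$ splits as $N'+N''$, where for all $A\subseteq[d]$ and $a\in[r]$,*
$$\max_{j,l}|N'_{jl}|\le K\sigma\sqrt{L/n}\le K\sqrt\eta, \tag{5}$$
$$\|N''_{AA}\|\le K\sigma^2\big(\sqrt{|A|L/n}+|A|L/n\big)\le K\big(\sqrt{\eta k|A|}+\eta|A|\big), \tag{6}$$
$$\|N1_{C_a}\|_\infty\le K\sqrt\eta\,k_a. \tag{7}$$
*Consequently, for all $A,B\subseteq[d]$,*
$$\|N_{BA}\|\le K\sqrt\eta\,\max\{|A|,|B|,k\}. \tag{8}$$

*Proof.* Both matrices have zero diagonal. For $j\ne l$, let
$$N'_{jl}=\tfrac1n\big(\langle\bar X_{z(j)},E_l\rangle+\langle E_j,\bar X_{z(l)}\rangle\big),\qquad N''_{jl}=\tfrac1n\langle E_j,E_l\rangle.$$
Each $N'_{jl}$ is $K\sigma/\sqrt n$-subgaussian, which gives (5).

For (6), apply Bernstein's inequality with $x=KmL$ to the bilinear form of $(E^TE-\mathbb EE^TE)/n$. Take a union bound over $m$, over sets of size $m$, and over pairs of net points. Deleting the diagonal at most doubles the norm. The second inequality uses $\sigma^2L/n\le\eta$ and $\sigma^4L/n\le\eta k$.

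Each $(N''1_{C_a})_j$ is an average of independent centered variables with subexponential norm at most $K\sigma^2\sqrt{k_a}$. Bernstein's inequality with $x=KL$, together with (5), gives (7). Finally, (8) follows from (5) and (6) applied to $A\cup B$. □

These bounds hold for all sets at once, so they apply to sets chosen from the data.

**Definition 1.** *A set $A$ is a seed of $C_a$ if $|A|\ge k/4$ and $|A\setminus C_a|\le\kappa|A|/4$.*

The first theorem describes the clustering steps.

**Theorem 1.** *Suppose $\eta\le c$ and the event of Lemma 1 holds.*

*(i) Grow turns every seed of $C_a$ into $C_a$ and accepts it. Every accepted set is a true cluster.*

*(ii) If $n\ge K\sigma^2(1+\sigma^2)L$, then step 1 discovers every cluster.*

*(iii) Suppose $\omega:=\eta s+s/k\le c$. Let $g\in\mathbb R^d$, $u\in\mathbb R^r$ and $\lambda\ge0$ satisfy $|g_j-u_{z(j)}|\le\lambda$ for all but at most $s$ features not covered by $\mathcal D$. After Search$(g)$, list the values $|u_a|$ of the undiscovered clusters as $\tau_1\ge\tau_2\ge\cdots$, padded with zeros. Then*
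$$\tau_i\le\tau_{2i}+2\lambda\qquad\text{for all }i\le2s. \tag{9}$$

*Proof of (i).* Let $H=\mathbb EG-\frac1211^T$. By (A1), $H_{jl}\in[\kappa,1]$ if $z(j)=z(l)$, and $H_{jl}\in[-1,-\kappa]$ otherwise.

Let $A$ be a seed of $C_a$. Then $(H1_A)_j\ge\kappa|A|/2$ on $C_a$ and $(H1_A)_j\le-\kappa|A|/2$ elsewhere. So every $j$ in $B=\Phi(A)\triangle C_a$ has $|(N1_A)_j|\ge\kappa|A|/2$. Choose $B'\subseteq B$ of size $\min\{|B|,|A|\}$. By (8),
$$\tfrac14\kappa^2|A|^2|B'|\le\|N_{B'A}\|^2|A|\le K\eta|A|^3 .$$
For small $\eta$ this forces $|B'|<|A|$, so $B'=B$. Since $|A|\le2k_a$, we get $|B|\le\kappa k_a/4$.

Now let $A$ be any set with $|A\triangle C_a|\le\kappa k_a/4$, and put $v=1_A-1_{C_a}$. Then
$$(H+N)1_A=H1_{C_a}+N1_{C_a}+Hv+Nv.$$
The entries of the first term are at least $\kappa k_a$ on $C_a$ and at most $-\kappa k_a$ elsewhere. The entries of the next two terms are each at most $\kappa k_a/4$ in magnitude, by (7) and the bound on $\|v\|_1$. So every $j$ in $B=\Phi(A)\triangle C_a$ has $|(Nv)_j|\ge\kappa k_a/2$. For $B'\subseteq B$ of size $\min\{|B|,k_a\}$, (8) gives
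$$|B'|\le K\eta\,|A\triangle C_a|\le\tfrac12|A\triangle C_a|.$$
Hence $B'=B$, and each application of $\Phi$ at least halves the error. Thus Grow reaches $C_a$, and $\Phi(C_a)=C_a$.

For $A=C_a$ we have $|\theta-\Sigma_{aa}|\le\|N_{AA}\|/(k_a-1)\le K\sqrt\eta$. The norm in (4) is then at most $2\|N_{AA}\|\le K\sqrt\eta\,k_a$. So $C_a$ is accepted.

Conversely, suppose $A$ satisfies (4). Split it into $A_1$ and $A_2$ so that no cluster meets both, and put $P=|A_1||A_2|$. By (4) and (8),
$$\tfrac12P-\tfrac14\kappa^2|A|\sqrt P\ \le\ 1_{A_1}^TG1_{A_2}\ \le\ \delta P+K\sqrt\eta\,|A|\sqrt P .$$
Hence $P\le\kappa^2|A|^2/9$. Now assign each cluster to a side by a fair coin, and let $C_a$ have the largest intersection with $A$. The mean of $P$ is
$$\tfrac14\Big(|A|^2-\sum_b|A\cap C_b|^2\Big)\ge\tfrac14|A|\,|A\setminus C_a|.$$
So $|A\setminus C_a|\le4\kappa^2|A|/9\le\kappa|A|/4$. Thus $A$ is a seed of $C_a$. Being fixed by $\Phi$, it equals $C_a$.

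*Proof of (ii).* The first inequalities in (5) and (6), with $|A|=2$, give $\max|N_{jl}|<\kappa$. So $\Phi(\{j\})=C_{z(j)}$, which is fixed by $\Phi$ and accepted.

*Proof of (iii).* Suppose $\tau_i>\tau_{2i}+2\lambda$ for some $i\le2s$. Put $m=2i-1$ and, with $U$ as in the last pass,
$$J=\{j\in U:|g_j|>\tau_{2i}+\lambda\}.$$
Let $\mathcal F$ be the set of undiscovered clusters with $|u_a|>\tau_{2i}$. Then $|\mathcal F|\le m$, and at most $s$ members of $J$ lie outside these clusters.

Write $h_a=|J\cap C_a|$, and call $a\in\mathcal F$ *heavy* if $h_a\ge k/2$. Each of the top $i$ undiscovered clusters has $h_a\ge k-s\ge k/2$. In particular, $J$ is nonempty and was examined in the last pass. Also,
$$Q:=\sum_{a\text{ heavy}}h_a^2\ \ge\ \frac{mk^2}{8},\qquad |J|\le mk+\sqrt{mQ}. \tag{10}$$

Define $\Gamma\in\mathbb R^{J\times J}$ by $\Gamma_{jl}=\Sigma_{z(j)z(l)}$ if $z(j),z(l)\in\mathcal F$, and $\Gamma_{jl}=0$ otherwise. Its rank is at most $m$. It differs from $\mathbb EG_{JJ}$ in at most $(2s+1)|J|$ entries, each by at most $3/2$. So (5) gives
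$$G_{JJ}-\Gamma=W+N''_{JJ},\qquad \|W\|_F^2\le K(\eta|J|^2+s|J|).$$
Let $\tilde G$ be the rank-$m$ approximation used by Search, and let $\Delta=\tilde G-\Gamma$. Since $\tilde G$ is optimal and $\Delta$ has rank at most $2m$,
$$\|\Delta\|_F^2\le2\langle\Delta,W+N''_{JJ}\rangle\le2\|\Delta\|_F\big(\|W\|_F+\sqrt{2m}\,\|N''_{JJ}\|\big).$$
Using (6), then $m\eta\le4\omega$ and $s\le\omega k$, and finally (10), we obtain
$$\begin{aligned}\|\Delta\|_F^2&\le K\big(\eta|J|^2+s|J|+m\eta k|J|+m\eta^2|J|^2\big)\\&\le K\omega\big(|J|^2/m+mk^2\big)\le K\omega Q.\end{aligned} \tag{11}$$

Now take a heavy $a$ and $j\in J\cap C_a$. The set $\{l\in J:\tilde G_{jl}>1/2\}$ differs from $J\cap C_a$ in more than $\kappa h_a/8$ elements. Otherwise it would be a seed, and the last pass would have discovered $C_a$. Each differing element $l$ has $|\Delta_{jl}|\ge\kappa$. Summing over these rows gives $\|\Delta\|_F^2\ge\kappa^3Q/8$, which contradicts (11) for small $\omega$. □

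Part (iii) says that no small group of undiscovered clusters stands out from the rest. This turns out to be enough for hard thresholding. Define
$$b_1=\sqrt{\frac{(1+\nu)V\ell}{n}},\qquad b_2=\sqrt{\frac{(1+\sigma^2)VsL}{n}}.$$

**Theorem 2 (main result).** *Assume (A1)–(A3). In each case below, with probability at least $1-p$, every set in $\mathcal D$ is a true cluster and*
$$\|w_t-w_*\|\le\big(\tfrac12+\delta\big)^t\|w_*\|+Kb\qquad\text{for all }t.$$

*(a) If $n\ge K\{(1+\nu)^2\ell+\sigma^2(1+\sigma^2)L\}$, this holds with $b=b_1$.*

*(b) If $n\ge K(1+\sigma^2)(1+\nu)sL$, it holds with $b=b_2$.*

*(c) If $n$ is as in (b) and every nonzero entry of $w_*$ has magnitude at least $K\sigma\log(2s)\sqrt{VL/n}$, it holds with $b=b_1$.*

*(d) If step 1 runs Grow on all sets of size $k$, which is not efficient in general, it holds with $b=b_1$ as soon as $n\ge K\{(1+\nu)^2\ell+\sigma^2(1+\nu)L\}$.*

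For bounded $\sigma$ and constant $p$, case (a) needs $O(s\log(er/s)+\log d)$ samples, against $O(s^2\log d)$ in [Lin *et al.*, 2015]. In this case the input $k=2$ may be used whatever the cluster sizes, since step 1 still finds every cluster.

Cases (b) and (c) go below the clustering barrier. For example, if $k=\sigma^2$ and $s$ is bounded, they need $O(\sigma^2\log d)$ samples instead of $\sigma^4\log d$. In case (c), the error bound is the same as if all clusters were known.

The proof needs one more lemma. In it, $\hat X$, $u$ and $g$ are defined from the full true partition.

**Lemma 2.** *Each of the following holds with probability at least $1-p/4$, simultaneously for all $s$-sparse $w$. Write $h=w-w_*$.*

*(i) If $n\ge\ell$, then for all $F\supseteq S\cup\operatorname{supp}(w)$ with $|F|\le3s$,*
$$\|(u(w)-w_*)_F\|\le\big(\delta+K(1+\nu)\sqrt{\ell/n}\big)\|h\|+Kb_1.$$

*(ii) If $n\ge sL$, then all but at most $s$ of the features $j$ with $w_{z(j)}=0$ satisfy*
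$$|g_j(w)-u_{z(j)}(w)|\le\lambda:=K\big(\sigma\sqrt{VL/n}+\sqrt\eta\,\|h\|\big).$$

*Proof.* Let $\Theta=\hat X-\bar X$ and $\tilde\xi=\xi-\Theta w_*$. The rows of $\Theta$ are $\sqrt\nu$-subgaussian, and the entries of $\tilde\xi$ are $\sqrt V$-subgaussian. Because the noise coordinates are uncorrelated,
$$\mathbb E\hat\nu_a=\frac1{nk_a^2}\sum_{j\in C_a}\mathbb E\|E_j\|^2,\qquad \tfrac1n\mathbb E\,\Theta^T\Theta=\operatorname{diag}(\mathbb E\hat\nu).$$
Also, $\hat\nu_a$ is an average over the rows $i$ of nonnegative variables bounded by $\sum_{j\in C_a}E_{ij}^2/(k_a(k_a-1))$. These have subexponential norm at most $K\nu$.

(i) Put $M=\Theta^T\Theta/n-\operatorname{diag}(\hat\nu)$ and $q=\Theta^T\tilde\xi/n+\operatorname{diag}(\hat\nu)w_*$. Both have mean zero, and
$$u(w)-w_*=(I-\Sigma)h-\tfrac1n(\bar X^T\Theta+\Theta^T\bar X)h-Mh+\tfrac1n\bar X^T\tilde\xi+q.$$
Fix $3s$-sparse unit vectors $v,v'$. By (A1), $v^T\bar X^T\Theta v'/n$ is $K\sqrt{\nu/n}$-subgaussian, and $v^T\bar X^T\tilde\xi/n$ is $K\sqrt{V/n}$-subgaussian. The quantities $v^TMv'$ and $v^Tq$ are averages of independent variables with subexponential norms at most $K\nu$ and $K\sqrt{\nu V}$, respectively. For the diagonal terms we used $\sum_a|v_av'_a|\le1$ and $\nu\|w_*\|\le\sqrt{\nu V}$. There are at most $e^{K\ell}$ choices of supports and net points. A union bound and (A1) prove the claim.

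(ii) Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ that subtracts the mean within each cluster. Define
$$f(v,w)=\tfrac1n\langle E\Pi v,\ \tilde\xi-\bar Xh-\Theta h\rangle.$$
Apply the same bounds, now with $x=KsL$, to its linear and bilinear parts. For all $s$-sparse unit $v$ and all $s$-sparse $w$, they give
$$|f(v,w)-\mathbb Ef(v,w)|\le K\sigma\sqrt{sL/n}\,\big(\sqrt V+\sqrt{1+\nu}\,\|h\|\big)\le\lambda\sqrt s.$$
Suppose $v$ is supported on features with $w_{z(j)}=0$. Then $f(v,w)=\sum_jv_j(g_j-u_{z(j)})$. Moreover, $\mathbb Ef(v,w)=-\mathbb E\langle E\Pi v,\Theta w\rangle/n=0$, because the two vectors involve disjoint sets of clusters. So the deviations on any $s$ such features have Euclidean norm at most $\lambda\sqrt s$, and they cannot all exceed $\lambda$. □

*Proof of Theorem 2.* We work on the events of Lemmas 1 and 2, using Lemma 2(ii) only in cases (b) and (c). In every case, $\eta$ and $(1+\nu)^2\ell/n$ are small. By Theorem 1(i), $\mathcal D$ contains only true clusters.

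In cases (a) and (d), step 1 discovers every cluster, by parts (ii) and (i) of Theorem 1 respectively. In cases (b) and (c), let $K_1$ be the constant in Theorem 1(ii) and $K_2$ the constant in (b). If $n\ge K_1\sigma^2(1+\sigma^2)L$, step 1 again discovers every cluster. Otherwise $K_2\nu s<K_1\sigma^2$, that is, $s/k<K_1/K_2$. Since also $\eta s\le1/K_2$, Theorem 1(iii) applies once $K_2$ is large enough.

Consider one iteration. Write $w=w_{t-1}$, $h=w-w_*$ and $u=u(w)$, and let $S^+$ be the set of coordinates kept. Let $B$ consist of the $s$ coordinates outside $S$ with the largest $|u_a|$, or all of them if there are fewer. We have
$$w_t-w_*=(u-w_*)_S+u_{S^+\setminus S}-u_{S\setminus S^+}.$$
Since $\|u_{S^+\setminus S}\|\le\|u_B\|$,
$$\|w_t-w_*\|\le\|(u-w_*)_{S\cup B}\|+\|u_{S\setminus S^+}\|. \tag{12}$$

Let $s_0$ be the number of clusters in $S$ that remain undiscovered after Search. We claim that
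$$\|u_{S\setminus S^+}\|\le\|u_B\|+\Psi,\qquad \Psi=2\lambda\Big(\sum_{i\le s_0}\lceil\log_2(2s/i)\rceil^2\Big)^{1/2}. \tag{13}$$
We may assume $m=|S\setminus S^+|\ge1$. Let $\tau_*$ be the $m$-th largest value of $|u_a|$ outside $S$, or zero if there is none. Then $\sqrt m\,\tau_*\le\|u_B\|$.

If $a\in S\setminus S^+$ is discovered, then $|S^+|=s$ and $|S^+\setminus S|\ge m$. All these coordinates were preferred to $a$, so $|u_a|\le\tau_*$.

If some cluster is undiscovered, Theorem 1(iii) applies with the $\lambda$ of Lemma 2(ii). Among any $2s$ coordinates, at least $s\ge m$ lie outside $S$, so $\tau_{2s}\le\tau_*$. Iterating (9) gives
$$\tau_i\le\tau_*+2\lambda\lceil\log_2(2s/i)\rceil\qquad(i\le s).$$
The $i$-th largest undiscovered coordinate in $S$ has magnitude at most $\tau_i$. The triangle inequality now proves (13).

Combine (12), (13) and Lemma 2(i) with $F=S\cup B\cup\operatorname{supp}(w)$. This gives
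$$\|w_t-w_*\|\le2\|(u-w_*)_F\|+\Psi\le(2\delta+\kappa/2)\|h\|+Kb_1+\Psi. \tag{14}$$
It remains to bound $\Psi$.

- In cases (a) and (d), $\Psi=0$.
- In case (b), we use $\sum_{i\le s}\lceil\log_2(2s/i)\rceil^2\le Ks$. Then $\Psi\le Kb_2+K\sqrt{\eta s}\,\|h\|\le Kb_2+\kappa\|h\|/2$. Also $b_1\le\sqrt2\,b_2$.
- In case (c), $w$ vanishes on undiscovered clusters, so $\sqrt{s_0}\min_{a\in S}|w_{*,a}|\le\|h\|$. Hence $\Psi\le K\sigma\sqrt{VL/n}\,\sqrt{s_0}\log(2s)+K\sqrt{\eta s}\,\|h\|\le\kappa\|h\|/2$.

Since $2\delta+\kappa=\frac12+\delta$, (14) becomes $\|w_t-w_*\|\le(\frac12+\delta)\|w_{t-1}-w_*\|+Kb$. Summing the geometric series completes the proof. □

We now turn to lower bounds. To compare with estimators that do not output clusters, give each feature the coefficient of its cluster, $\beta_j=w_{*,z(j)}$, and use the loss
$$\mathcal L(\hat\beta)=\sum_j\frac{(\hat\beta_j-\beta_j)^2}{k_{z(j)}}.$$
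For Algorithm 1, on the event of Theorem 2, this equals $\|w_T-w_*\|^2$.

In the rest of this section, $\sigma,R>0$, $2\le s\le cr$ and $n\ge Ks\log(er/s)$. All instances have $\|w_*\|\le R$ and independent Gaussian noise entries with variances $\sigma^2$ and $\zeta^2$. We put $V=\zeta^2+\nu R^2$.

**Theorem 3.** *For every estimator there is an instance satisfying (A1)–(A3), with $r$ clusters of size $k$, on which*
$$\mathcal L\ge c\min\Big\{R^2,\ \frac{(1+\nu)Vs\log(er/s)}{n}\Big\}$$
*with probability at least $1/4$. If $n\le c\,\sigma^2(1+\nu)\log r$, the right side can be replaced by $cR^2$.*

For constant $p$, the minimax error is therefore of order $\min\{R,b_1\}$ once $n\ge K\sigma^2(1+\nu)\log d$. Indeed, either Theorem 2(d) applies, or $\nu\ge1$ and $b_1\ge cR$, and the zero estimator always has error at most $R$. Below $c\sigma^2(1+\nu)\log r$ samples, the minimax error is of order $R$. The two thresholds have the same order when $k\le r$.

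Say that an estimator has *degree $D$* if each $\hat\beta_j$ is a polynomial of degree at most $D$ in $X$, with coefficients that may be arbitrary functions of $y$.

**Theorem 4.** *Let $r>8k$, $\Lambda=8(D+1)^4$ and $n\le\sigma^4/\Lambda^2$. There is a distribution over instances under which every estimator of degree $D$ satisfies*
$$\frac1k\,\mathbb E\|\hat\beta-\beta\|^2\ge c\min\Big\{R^2,\ \frac{\sigma^2Vs}{\Lambda n}\Big\}.$$
*If also $n\le(s-1)\sigma^2/\Lambda$, the right side can be replaced by $cR^2$. With probability at least $1-2e^{-cn}-2re^{-k/6}$, the instance satisfies (A1) and all its clusters have between $k$ and $3k$ members.*

For such cluster sizes, $\|\hat\beta-\beta\|^2/k$ is within a factor 3 of $\mathcal L$. So for polylogarithmic $D$, Theorem 4 matches both the sample size and the error in Theorem 2(b) up to logarithmic factors. The probability bound is informative when $k\ge K\log r$. For smaller $k$, the rates $b_1$ and $b_2$ already agree up to logarithms, since $1+\sigma^2\le k(1+\nu)$.

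Both proofs use the following construction, which converts feature noise into label noise. Put
$$r'=r-1,\quad s'=s-1,\quad R'=\delta R/8,\quad \gamma=\max\{\zeta,R\sqrt\nu/2\},$$
so that $\gamma^2\ge V/5$. Let $w'\in\mathbb R^{r'}$ be $s'$-sparse with $\|w'\|\le R'$. Let the first $r'$ centers $\bar X'$ and a vector $Z\in\mathbb R^n$ have independent standard normal entries. The last cluster consists of $k$ known features, and $X'$ denotes all other features.

- If $\gamma=\zeta$, set $\bar X_r=Z$, $w_*=(w',0)$ and $y'=y$.
- Otherwise set $\bar X_r=Z-2\bar X'w'/R$, $w_*=(w',R/2)$ and $y'=R(Z-\hat X_r)/2$. Then $y=RZ/2+\xi$.

In both cases,
$$y'=\bar X'w'+N(0,\gamma^2I). \tag{15}$$
A Gaussian sample mean is independent of the deviations from it. So $y$ and the last cluster are functions of $y'$ and of independent auxiliary randomness with a known law. It therefore suffices to prove lower bounds for randomized estimators based on $(X',y')$.

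The rows of $\bar X$ are independent Gaussian vectors whose covariance is within $\delta/2$ of $I$. By Bernstein's inequality and a net, (A1) fails with probability at most $2e^{-cn}\le1/12$.

*Proof of Theorem 3.* It suffices to obtain each bound with probability $1/3$ under a random instance of this form. Discarding the event that (A1) fails leaves probability $1/4$, and hence some fixed instance has the required property.

For the first bound, fix the partition. By the sparse Varshamov–Gilbert bound [Massart, 2007, Lemma 4.10], for any $\epsilon>0$ there are $M\ge16$ vectors $w'$ that are $s'$-sparse, have norm $\epsilon$, and have pairwise squared distances at least $\epsilon^2/2$, with $\log M\ge cs\log(er/s)$.

The law of $X'$ does not depend on $w'$. Let $\hat x_i\sim N(0,(1+\nu)I)$ be the $i$-th row of its cluster means. Given $X'$, the $y'_i$ are independent normals with means $\langle\hat x_i,w'\rangle/(1+\nu)$ and variance $\gamma^2+\epsilon^2\nu/(1+\nu)$. So the Kullback–Leibler divergence between any two of these models is at most $2n\epsilon^2/((1+\nu)\gamma^2)$. Take
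$$\epsilon^2=\min\Big\{R'^2,\ \frac{(1+\nu)\gamma^2\log M}{8n}\Big\}.$$
Fano's inequality gives $\mathcal L\ge\epsilon^2/8$ with probability at least $1/2$.

For the second bound, take $w'=(R',0,\dots,0)$. Arrange the features of $X'$ in $k$ layers of size $r'$. In layer $l$, assign positions to clusters by the transposition of $1$ and $\pi_l$, where the $\pi_l$ are independent and uniform on $[r']$.

Fix the assignments in all layers but $l$, and compare $\pi_l=a\ne1$ with $\pi_l=1$. These differ by swapping two features. Given all other data, the entries of $\bar X_1$ and $\bar X_a$ are independent normals. In any one row, denote their means by $m_1,m_a$ and their variances by $v_1\le v_a\le1$. We have
$$\frac1{v_1}=1+\frac{k-1}{\sigma^2}+\frac{R'^2}{\gamma^2}\le1+\frac2\nu.$$
Hence $v_a-v_1\le2/(1+\nu)$ and $\mathbb E(m_1-m_a)^2=2-v_1-v_a\le4/(1+\nu)$. The conditional divergence contributed by that row is
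$$\frac{(v_a-v_1)^2}{2(v_1+\sigma^2)(v_a+\sigma^2)}+\frac{(m_1-m_a)^2}{2}\Big(\frac1{v_1+\sigma^2}+\frac1{v_a+\sigma^2}\Big)\le\frac{v_a-v_1}{2\sigma^2}+\frac{(m_1-m_a)^2}{\sigma^2}.$$
So the total divergence is at most $5n/(\sigma^2(1+\nu))\le\frac14\log r'$. By Fano's inequality, every guess of $\pi_l$ is wrong with probability at least $1/2$.

Guess the position of the largest $\hat\beta_j$ in each layer. Each wrong layer contributes at least $R'^2/(2k)$ to $\mathcal L$. The fraction of wrong layers has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. On that event, $\mathcal L\ge R'^2/8$. □

*Proof of Theorem 4.* We use Theorem 2.2 of [Schramm and Wein, 2022], written as a sum over ordered tuples. Suppose we observe a random array $M$ plus standard Gaussian noise independent of $(x,M)$. Then every polynomial of degree at most $D$ estimates $x$ with mean squared error at least
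$$\mathbb Ex^2-\sum_{t=0}^D\frac1{t!}\sum_{\alpha_1,\dots,\alpha_t}\operatorname{Cum}(x,M_{\alpha_1},\dots,M_{\alpha_t})^2, \tag{16}$$
where Cum denotes the joint cumulant. Their theorem is stated for $x$ a function of $M$. The general case follows because replacing $x$ by $\mathbb E[x\mid M]$ changes neither these cumulants nor the correlation with any polynomial.

Let $X'$ have $d'=2kr'$ features, assigned independently and uniformly to $[r']$. Chernoff's bound gives the claim about cluster sizes. Take $w'=\mu1_{[s']}$ and put $v=\gamma^2+s'\mu^2$. Choose
$$s'\mu^2=\begin{cases}R'^2&\text{if }n\le s'\sigma^2/\Lambda,\\ \min\{R'^2,\ s'\sigma^2\gamma^2/(\Lambda n)\}&\text{otherwise.}\end{cases}$$
In both cases, $n\mu^2/v\le\sigma^2/\Lambda$.

Condition on $y'$ and the auxiliary randomness, so that $\hat\beta$ is a polynomial in $X'$. By (15), the rows of $\bar X'$ are now independent with laws $N(m_i1_{[s']},\Omega)$, where
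$$m=\mu y'/v,\qquad \Omega=I-(\mu^2/v)\,1_{[s']}1_{[s']}^T.$$
We have $|\Omega_{ab}|\le1$ and $\sum_b|\Omega_{ab}|\le2$. Since $\mathbb E\|m\|^2=n\mu^2/v$, Markov's inequality shows that with probability at least $1/2$,
$$\chi:=\max\{\sqrt n,\|m\|^2\}/\sigma^2\le2/\Lambda. \tag{17}$$

Assume (17). Apply (16) with $x=\mathbf 1\{z(1)\le s'\}$ and $M_{ij}=\bar X'_{i,z(j)}/\sigma$, and write $\rho=\mathbb Ex=s'/r'\le1/4$. Given $z$, the variable $x$ is constant and $M$ is Gaussian. The law of total cumulance therefore gives
$$\operatorname{Cum}(x,M_{i_1j_1},\dots,M_{i_tj_t})=\sigma^{-t}\sum_\pi A_\pi(i)B_\pi(j).$$
Here $\pi$ ranges over the partitions of $[t]$ into pairs and singletons, of which there are at most $t!$. The first factor is
$$A_\pi(i)=\prod_{\{a,b\}\in\pi}\mathbf 1\{i_a=i_b\}\prod_{\{a\}\in\pi}m_{i_a}.$$
The second factor $B_\pi(j)$ is the joint cumulant of $x$, the variables $\Omega_{z(j_a)z(j_b)}$ for $\{a,b\}\in\pi$, and the variables $\mathbf 1\{z(j_a)\le s'\}$ for $\{a\}\in\pi$. If $\pi$ has $q$ pairs, then
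$$\sigma^{-2t}\sum_iA_\pi(i)^2=\sigma^{-2t}n^q\|m\|^{2(t-2q)}\le\chi^t. \tag{18}$$

To bound $B_\pi(j)$, form the graph on the set $\{1,j_1,\dots,j_t\}$ with an edge $j_aj_b$ for each pair of $\pi$. Let it have $f+1$ vertices. If it is disconnected, the variables split into two independent families, and $B_\pi(j)=0$.

Otherwise, fix a spanning tree and expand the cumulant in moments. It is a sum over partitions $\mathcal P$ of at most $t+1$ variables, of products of block moments, with coefficients $\pm(|\mathcal P|-1)!$. The absolute coefficients sum to at most $(t+1)^t$, since they count ordered partitions in which the block of $x$ comes first.

In each block moment, bound by 1 the absolute value of every factor other than $x$ and the tree edges. Then integrate out leaves one at a time, leaving vertex 1 for last. Each tree edge contributes at most $2/r'$, and $x$ contributes $\rho$. Thus
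$$|B_\pi(j)|\le(t+1)^t\rho\,(2/r')^f.$$
At most $\binom{d'}f(t+1)^t$ tuples $j$ have a given $f$. Since $4d'/r'^2=8k/r'\le1$,
$$\sum_jB_\pi(j)^2\le\rho^2(t+1)^{3t}(1+4/r'^2)^{d'}\le3\rho^2(t+1)^{3t}. \tag{19}$$

By Cauchy–Schwarz over $\pi$ and (17)–(19), the term of order $t\ge1$ in (16) is at most
$$3\rho^2\,t!\,(t+1)^{3t}\chi^t\le3\rho^2\,4^{-t}.$$
The term $t=0$ equals $\rho^2$. So (16) is at least $\rho-2\rho^2\ge\rho/2$.

Finally, $\beta_1=\mu x$, and (17) holds with probability at least $1/2$. Hence $\mathbb E(\hat\beta_1-\beta_1)^2\ge\mu^2\rho/4$. The same holds for each of the $d'$ features, so $\mathbb E\|\hat\beta-\beta\|^2/k\ge s'\mu^2/2$. □

## 6 Conclusion

Density corrected recovery needs neither small feature noise nor a complete clustering. When the residual guides the search for clusters, a polynomial-time algorithm converges geometrically at every noise level. For $s$ much smaller than both $\sigma^2$ and $k$, it does so with far fewer samples than known efficient clustering methods require for many clusters. Its error is minimax optimal above the pairwise clustering threshold. Below that threshold, for $r>8k$, it matches a low-degree lower bound up to logarithmic factors.

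Theorem 4 is an average-case bound for low-degree polynomials. It is evidence of computational hardness, but it does not rule out all polynomial-time algorithms. Closing its logarithmic gaps, treating a small number of very large clusters, and extending the method beyond the squared loss remain open.
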